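\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}

\title{Large deviations for disjoint paths on a thin rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
Place i.i.d.\ centered weights of unit variance on an $N\times k$ rectangle, with
$k\to\infty$ and $k=o(N)$. The maximal weights of $1,\ldots,k$ disjoint directed crossings
have $k$ increments, which generalize the rows of the RSK shape. We prove that their
empirical measure satisfies the large deviation principle of the GUE spectrum if and only if
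an explicit tail index $\Lambda_k$ tends to infinity. In all cases, deviations from the
semicircle law have speed $k^2\min(1,\Lambda_k)$. The one-sided form of the condition is
necessary and sufficient for the last-passage time to have the GUE right-tail rate function.
The condition holds for all $k=o(N)$ under an exponential moment, and exactly for
$k=o(N^{\gamma/(2-\gamma)})$ for Weibull tails of index $\gamma<1$.
\end{small}

\section*{Introduction}

The last-passage time across a long and thin rectangle of independent weights behaves like
the largest eigenvalue of the Gaussian Unitary Ensemble (GUE). This was shown for
fluctuations by Baik and Suidan \cite{BS} and by Bodineau and Martin \cite{BM}, and for large
deviations by Ibrahim \cite{I}. The rate function of the left tail in \cite{I} is the minimum
of a logarithmic energy over the probability measures on a half-line. For the GUE, the measure
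in this problem stands for the spectrum. For general weights there is no Coulomb gas, and the
measure has no percolation counterpart in \cite{I}. We ask whether the energy itself, and not
only its constrained minimum, is a rate function of the percolation model, and on which
rectangles. We answer this question for every weight distribution of finite variance.

Let $N\ge k$ and let $w$ be an array of real weights on
$\{1,\ldots,N\}\times\{1,\ldots,k\}$. The site $(i,j)$ lies in column $i$ and row $j$, and the
weight of a set of sites is the sum of their weights. The last-passage time $G(w)$ is the
largest weight of an up/right lattice path from $(1,1)$ to $(N,k)$. For $1\le m\le k$, an
\emph{$m$-crossing} is a union of $m$ disjoint up/right paths, each going from the first
column to the last. Let $G_m(w)$ be the largest weight of an $m$-crossing, let $G_0(w)=0$, and
set
\[
\lambda_m(w)=G_m(w)-G_{m-1}(w),\qquad 1\le m\le k .
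\]
For nonnegative weights $\lambda_1=G$. If they are also integers, Greene's theorem \cite{Gr}
(with Lemma \ref{cover} below) says that $(\lambda_1,\ldots,\lambda_k)$ is the shape assigned
to $w$ by the Robinson--Schensted--Knuth (RSK) correspondence.

Throughout, the random weights are independent copies of a fixed variable $X$, and
\begin{equation}\tag{H}\label{H}
\EE X=0,\qquad \EE X^2=1,\qquad k\to\infty,\qquad N=N_k,\qquad n:=N/k\to\infty .
\end{equation}
We write $G(N,k)$ and $\lambda_m$ for the corresponding random variables. Our main object is
\[
\mu_k=\frac1k\sum_{m=1}^k\delta_{\lambda_m/(2\sqrt{Nk})}.
\]
Probability measures on $\mathbb{R}$ carry the weak topology and the L\'evy distance $d$. Thus
$d(\mu,\nu)$ is the infimum of the $\delta>0$ such that
$\mu(x+\delta,\infty)\le\nu(x,\infty)+\delta$ and
$\nu(x+\delta,\infty)\le\mu(x,\infty)+\delta$ for all $x$.

\section{Results}

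We first recall what is known. Let $x_1\ge\cdots\ge x_k$ be GUE eigenvalues, normalized to
have a density proportional to
\begin{equation}\label{gue}
\prod_{l<m}(x_l-x_m)^2\exp\Big(-2k\sum_m x_m^2\Big).
\end{equation}
Ben Arous and Guionnet \cite{BG} proved that their empirical measure satisfies a large
deviation principle (LDP) with speed $k^2$ and good rate function
\[
I(\mu)=2\int x^2\,d\mu(x)-\iint\log|x-y|\,d\mu(x)\,d\mu(y)-\log2-\frac34 .
\]
It vanishes only at the semicircle law $\sigma$ on $[-1,1]$. Moreover $x_1\to1$ and
$x_k\to-1$ in probability, and for $\varepsilon>0$ (see \cite[Section 2.6]{AGZ})
\begin{equation}\label{J}
\lim_{k\to\infty}\frac1k\log\PP[x_1\ge1+\varepsilon]=-J_{GUE}(\varepsilon),\qquad
J_{GUE}(\varepsilon)=4\int_0^\varepsilon\sqrt{x(x+2)}\,dx .
\end{equation}

For geometric and exponential weights, the $\lambda_m$ form an explicit Coulomb gas, and
their large deviations can be read from the joint law \cite{J,F}. Houdr\'e and Ma \cite{HM}
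obtained GUE large deviations for the RSK shape of random words. For general weights,
fluctuations on thin rectangles are treated in \cite{BS,BM} and, more recently, in \cite{MZ}.
The best large deviation results we know of on thin rectangles are those of \cite{I}, which
concern $G(N,k)$ only. They give the right-tail rate $J_{GUE}$ for $k=o(N/\log N)$ when $X$ is
Gaussian, for $k=o(N/\log^2N)$ when $X$ has an exponential moment, and for $k=o(N^\alpha)$,
$\alpha<\gamma/(2\gamma+2)$, when $\EE e^{c|X|^\gamma}<\infty$ for some $c>0$ and
$0<\gamma<1$.

Our answer is expressed through the indices
\[
\Lambda_k=\inf_{1\le a\le k}\frac1a\log\frac1{n\,\PP[|X|>a\sqrt n]},\qquad
\Lambda_k^+=\inf_{1\le a\le k}\frac1a\log\frac1{n\,\PP[X>a\sqrt n]} ,
\]
which lie in $[0,\infty]$. They give the lowest probabilistic cost, per unit of weight
$\sqrt n$, of finding one large weight among $n$ sites.

\begin{theorem}\label{th1}
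Assume \eqref{H}. The measures $\mu_k$ satisfy the LDP with speed $k^2$ and rate function $I$
if and only if $\Lambda_k\to\infty$. The lower bound for open sets holds under \eqref{H}
alone.
\end{theorem}

The same index gives the speed of the deviations when the GUE principle fails.

\begin{theorem}\label{th2}
Assume \eqref{H}. For $0<\delta<1$ there is a constant $C_\delta$, depending only on $\delta$,
such that for all large $k$,
\[
C_\delta^{-1}\,k^2\min(1,\Lambda_k)\le-\log\PP\big[d(\mu_k,\sigma)\ge\delta\big]
\le C_\delta\,k^2\min(1,\Lambda_k).
\]
Moreover $k\Lambda_k\to\infty$, so that $\mu_k\to\sigma$ almost surely.
\end{theorem}

\begin{theorem}\label{th3}
Assume \eqref{H}. The limit
\[
\lim_{k\to\infty}\frac1k\log\PP\big[G(N,k)\ge2\sqrt{Nk}(1+\varepsilon)\big]
=-J_{GUE}(\varepsilon)
\]
holds for all $\varepsilon>0$ if and only if $\Lambda_k^+\to\infty$.
\end{theorem}

For weights bounded below, $\Lambda_k=\Lambda_k^+$ for large $k$. The right tail, at speed
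$k$, and the whole shape, at speed $k^2$, are then universal on exactly the same rectangles.
Evaluating $\Lambda_k$ for standard tails gives the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Tail of $X$ & $\Lambda_k\to\infty$ exactly when & Speed in Theorem \ref{th2}\\\hline
$\EE e^{c|X|}<\infty$ for some $c>0$ & always, under \eqref{H} & $k^2$\\
$-\log\PP[|X|>x]\asymp x^\gamma$, $0<\gamma<1$ & $k=o(N^{\gamma/(2-\gamma)})$ &
$\min(k^2,\,k(Nk)^{\gamma/2})$\\
$\PP[|X|>x]=x^{-p+o(1)}$, $p>2$ & $k=o(\log N)$ & $\min(k^2,\,k\log N)$
\end{tabular}
\end{center}
Indeed, uniformly in $a\ge1$, the logarithm in the definition of $\Lambda_k$ is at least
$ca\sqrt n/2$ in the first line, and is of order $(a\sqrt n)^\gamma$ and $\log(a\sqrt n)$ in
the other two. Only an upper bound on the tail is needed for $\Lambda_k\to\infty$. Hence
Theorem \ref{th3} removes the logarithms from the right-tail results of \cite{I}, and replaces
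the exponent $\gamma/(2\gamma+2)$ by the optimal one, $\gamma/(2-\gamma)$.

The last two statements concern Weibull weights outside the GUE range. On the critical
rectangles the right tail combines the GUE rate with one large weight, a mechanism familiar
from Nagaev's work on sums \cite{N}. See \cite{CN} for Weibull tails in first-passage
percolation.

\begin{theorem}\label{th4}
Assume \eqref{H}, that $-\log\PP[X>x]\sim x^\gamma$ with $0<\gamma<1$, and that
$(Nk)^{\gamma/2}/k\to\kappa\in(0,\infty)$. Then for all $\varepsilon>0$,
\[
\lim_{k\to\infty}\frac1k\log\PP\big[G(N,k)\ge2\sqrt{Nk}(1+\varepsilon)\big]
=-\min_{0\le s\le\varepsilon}\big\{J_{GUE}(\varepsilon-s)+\kappa(2s)^\gamma\big\}.
\]
\end{theorem}

For Wigner matrices with Weibull entries, Bordenave and Caputo \cite{BC} found an LDP at a
reduced speed, whose rate function is finite only on free convolutions $\sigma\boxplus\nu$.
Percolation differs from matrices on this point: other measures can be reached at the reduced
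speed.

\begin{proposition}\label{free}
Assume \eqref{H} and that $-\log\PP[X>x]\sim x^\gamma$ with $0<\gamma<1$. Let $\mathcal K$ be
the compact set of probability measures on $[-1,1]$ with mean at least $1/100$. No element of
$\mathcal K$ has the form $\sigma\boxplus\nu$. Yet for every $\delta>0$ and all large $k$,
\[
\PP\big[d(\mu_k,\mathcal K)\le\delta\big]\ge\exp\big(-k(Nk)^{\gamma/2}\big).
\]
\end{proposition}

We do not identify a rate function for $\mu_k$ when $\Lambda_k$ stays bounded. Nor do we treat
the left tail of $G(N,k)$, which does not follow from an LDP in the weak topology.

As in \cite{BS,BM,I}, the proofs compare the weights with Brownian motions. Two difficulties
are new. First, a crossing may consist of about $k^2$ horizontal pieces, and many of them may
sit where the coupling is poor. We therefore couple independently in $k^2$ short cells, and
measure the error by a truncated variation instead of a supremum. Donsker's theorem is then
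enough. Second, a single weight of order $k\sqrt{Nk}$ changes the $G_m$ at leading order. For
Weibull tails its probability exceeds $e^{-k^2}$ as soon as $k\gg N^{\gamma/(4-3\gamma)}$,
well inside the range of Theorem \ref{th1}. A rank inequality shows that such weights are
invisible to $\mu_k$.

Section \ref{s2} contains the deterministic lemmas and Section \ref{s3} the coupling. Theorems
\ref{th1} and \ref{th2} are proved in Section \ref{s4}, Theorem \ref{th3} in Section \ref{s5},
and the two Weibull statements in Section \ref{s6}.

\section{Disjoint paths and a rank inequality}\label{s2}

Viewing the $\lambda_m$ as tropical singular values of a planar network is a known idea; see
\cite{APS}. We use it to transfer the rank inequality of random matrix theory
\cite[Appendix A]{BaS} to percolation.

\begin{lemma}\label{rank}
For every array $w$ we have $\lambda_1(w)\ge\cdots\ge\lambda_k(w)$. If $w$ and $w'$ differ at
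$r$ sites, then $\lambda_{m+r}(w')\le\lambda_m(w)$ for $1\le m\le k-r$.
\end{lemma}

\begin{proof}
For $\beta>0$, let $M_\beta$ be the $k\times k$ matrix whose entry $(j,j')$ is the sum of
$e^{\beta w(\pi)}$ over the up/right paths $\pi$ from $(1,j)$ to $(N,j')$. Disjoint paths keep
their vertical order. By the Lindstr\"om--Gessel--Viennot lemma, each $m\times m$ minor of
$M_\beta$ is therefore the sum, without signs, of $e^{\beta(w(\pi_1)+\cdots+w(\pi_m))}$ over
the families of $m$ disjoint paths with the prescribed ends. The product of the $m$ largest
singular values is the norm of $\bigwedge^mM_\beta$, whose entries are these minors. It is thus
equal to $e^{\beta G_m(w)}$ up to factors bounded uniformly in $\beta$, and the $m$-th largest
singular value satisfies
\[
\lambda_m(w)=\lim_{\beta\to\infty}\beta^{-1}\log s_m(M_\beta).
\]
This proves the first claim. Splitting the paths through a site $v$ at $v$, we can write the
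entries of $M_\beta$ as $M^0_{jj'}+e^{\beta w_v}p_jq_{j'}$, where $M^0$, $p$ and $q$ do not
depend on $w_v$. So the matrices $M_\beta$ and $M'_\beta$ of $w$ and $w'$ differ by a matrix of
rank at most $r$. Weyl's inequality gives $s_{m+r}(M'_\beta)\le s_m(M_\beta)$, and we let
$\beta\to\infty$.
\end{proof}

From now on we divide the weights by $\sqrt n$. We write $Y$ both for the variable $X/\sqrt n$
and for the rescaled array. Put $\mu(w)=\frac1k\sum_m\delta_{\lambda_m(w)/(2k)}$, so that
\[
\mu_k=\mu(Y),\qquad \frac{G(N,k)}{2\sqrt{Nk}}=\frac{G(Y)}{2k}.
\]

\begin{lemma}\label{levy}
(a) If $w$ and $w'$ differ at $r$ sites, then $d(\mu(w),\mu(w'))\le r/k$.

(b) If $\max_m|G_m(w)-G_m(w')|\le\delta^2k^2$, then $d(\mu(w),\mu(w'))\le\delta$. The same
holds for the measures built in this way from any two concave sequences indexed by
$0,\ldots,k$.
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{rank}. For (b), let $r=\lceil\delta k\rceil$. By concavity,
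for $0\le m\le k-r$,
\[
\lambda_{m+r}(w)\le\frac{G_{m+r}(w)-G_m(w)}r\le\lambda_{m+1}(w')+2\delta k .
\]
The indices differ by $r-1\le\delta k$, and the roles of $w$ and $w'$ can be exchanged.
\end{proof}

An $m$-crossing has between $mN$ and $m(N+k)$ sites. By (b), adding a constant $c$ to $X$ and
subtracting $cN$ from each $\lambda_m$ moves $\mu_k$ by a deterministic $O(n^{-1/4})$. Theorems
\ref{th1} and \ref{th2} therefore apply to the centered RSK shape of nonnegative weights.

A \emph{chain} is a subset of an up/right path. The next fact is standard in connection with
Greene's theorem.

\begin{lemma}\label{cover}
A union of $m\le k$ chains is contained in an $m$-crossing.
\end{lemma}

\begin{proof}
Extend each chain to a path from $(1,1)$ to $(N,k)$. Let $y_1(s)\le\cdots\le y_m(s)$ be the
rows in which these paths meet the antidiagonal $i+j=s$, for $m+1\le s\le N+k+1-m$. These
antidiagonals have at least $m$ sites, and their top row is $b(s)=\min(k,s-1)$. Set
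\[
y_1'=y_1,\qquad y_l'=\max(y_l,\,y'_{l-1}+1),\qquad y_l''=\min(y_l',\,b-m+l).
\]
As functions of $s$, all of these have increments in $\{0,1\}$. The $y''_l$ are strictly
ordered and stay in the rectangle, so they describe disjoint paths.

Fix $s$. For each $l$ there is $l_0\le l$ such that $y'_{l_0},\ldots,y_l'$ are consecutive
integers starting at $y_{l_0}$. Hence $y_l$ is one of the $y'$. If $y''_l<y_l'\le b$, then
$y''_l,\ldots,y''_m$ fill the rows from $b-m+l$ to $b$, which include $y'_l$. Hence $y_l$ is
one of the $y''$. Finally, the two extreme antidiagonals have exactly $m$ sites. Extending the
paths horizontally to the first and last columns covers the two remaining corners.
\end{proof}

\begin{lemma}\label{wall}
Let $\Sigma$ be a sequence of sites with strictly increasing columns. If their rows strictly
decrease, an $m$-crossing contains at most $m$ sites of $\Sigma$. If their rows strictly
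increase, an $m$-crossing misses at most $k-m$ sites of $\Sigma$.
\end{lemma}

\begin{proof}
In the first case each path contains at most one site of $\Sigma$. In the second, let $(i,j)$
be a missed site. Each path meets column $i$ entirely below or entirely above row $j$. If $b$
paths are below, then $b\le j-1$ and $m-b\le k-j$, so $1\le j-b\le k-m$. Let $(i',j')$ be a
later missed site, with $b'$ paths below it. These paths are also below row $j'$ in column $i$.
Thus $b'\le b+(j'-j-1)$, that is, $j'-b'>j-b$. The claim follows.
\end{proof}

\section{Truncated weights and the Brownian coupling}\label{s3}

Let $\rho=\EE[X^2;|X|>\sqrt n]$, which tends to $0$. We have
\begin{equation}\label{cheb}
n\,\EE[|Y|;|Y|>1]\le\rho,\qquad n\,\PP[|Y|>a]\le\rho/a^2\quad(a\ge1).
\end{equation}
In particular $k\Lambda_k\ge\log(1/\rho)\to\infty$.

We build the array $Y$ in two steps. Let $Y'$ be an i.i.d.\ array with the law of $Y$ given
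$|Y|\le1$. Independently, \emph{mark} each site with probability $q=\PP[|Y|>1]\le\rho/n$, and
give each marked site an independent weight with the law of $Y$ given $|Y|>1$. At unmarked
sites, put $Y_v=Y'_v$. By \eqref{cheb}, $n|\EE Y'_v|\le2\rho$ and $n\,\EE (Y_v')^2\le2$ for
large $k$.

For functions $f^{(1)},\ldots,f^{(k)}$ on $[0,N]$, set
\[
\cL_m(f)=\sup_{\pi_1<\cdots<\pi_m}\ \sum_{l=1}^m\sum_{j=1}^k f^{(j)}\big(\{\pi_l=j\}\big).
\]
Here the $\pi_l:(0,N]\to\{1,\ldots,k\}$ are nondecreasing and left-continuous, and
$f((s,t])$ means $f(t)-f(s)$. Let $W^{(j)}=B^{(j)}/\sqrt n$, where the $B^{(j)}$ are
independent standard Brownian motions, and put $L_m=\cL_m(W)$, $L_0=0$. We use the following
known identity \cite{Ba,OY,D,BH}:
\begin{equation}\label{BGUE}
\text{the vector }\big((L_m-L_{m-1})/(2k)\big)_{1\le m\le k}\text{ has the law \eqref{gue}.}
\end{equation}

\begin{proposition}\label{coupling}
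Under \eqref{H}, $Y'$ and $W$ can be coupled so that for every $\delta>0$,
\[
\frac1{k^2}\log\PP\Big[\max_m|G_m(Y')-L_m|>\delta k^2\Big]\to-\infty,\qquad
\frac1k\log\PP\big[|G(Y')-L_1|>\delta k\big]\to-\infty .
\]
The second limit also holds with $G_1$ in place of $G$, and it persists when both models are
restricted to a given set of consecutive rows.
\end{proposition}

Cut the columns into $k$ consecutive blocks of length $\lfloor n\rfloor$ or $\lceil n\rceil$. A
\emph{cell} is the intersection of a block and a row. The cells form a $k\times k$ grid, and
$\Gamma$ denotes an up/right path of cells joining its two corners. There are at most $4^k$
such paths, each with $2k-1$ cells. Call a family $(Z_c)$ of independent nonnegative variables,
indexed by the cells, \emph{negligible} if $\max_c\EE e^{tZ_c}\to1$ for every $t>0$. For such a
family and any $\eta>0$, the exponential Markov inequality with $t$ arbitrarily large gives
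\begin{equation}\label{negl}
\frac1{k^2}\log\PP\Big[\sum_cZ_c>\eta k^2\Big]\to-\infty,\qquad
\frac1k\log\PP\Big[\max_\Gamma\sum_{c\in\Gamma}Z_c>\eta k\Big]\to-\infty .
\end{equation}

\begin{proof}[Proof of Proposition \ref{coupling}]
Let $S^{(j)}(t)=\sum_{i\le t}Y'_{(i,j)}$. Consider one cell $c$, of length $\ell\le2n$, and
write $S$ and $W$ for the increments of the two processes over it, as functions on $[0,\ell]$.
The cell contains a mark with probability at most $2\rho$. So Donsker's theorem for $X$ shows
that $S$, with time rescaled to $[0,1]$, converges in law to Brownian motion. By the Skorokhod
representation theorem we can couple $S$ and $W$ so that $\sup|S-W|\to0$ in probability. We do
this independently in all cells.

Fix $0<\eta<1$. We measure the error by the truncated variation (see \cite{L})
\[
V^\eta(f)=\sup\sum_l\big(|f(t_l)-f(s_l)|-\eta\big)_+ ,
\]
the supremum being over finite families of disjoint intervals $(s_l,t_l]\subset(0,\ell]$. We
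claim that the variables $D_c=V^\eta(S-W)$ form a negligible family.

Since $D_c=0$ when $\sup|S-W|\le\eta/2$, we have $\PP[D_c\ne0]\to0$. Also
$D_c\le V^{\eta/2}(S)+V^{\eta/2}(W)$. By the Cauchy--Schwarz inequality, it is enough to bound
each exponential moment of $V^{\eta/2}(f)$, uniformly in large $k$, for $f=S$ and $f=W$.
Continue $f$ to all times. Let $T_0=0$, let $T_{j+1}$ be the first time after $T_j$ at which
$|f-f(T_j)|\ge\eta/4$, and let $\nu=\max\{j:T_j\le\ell\}$. The step function equal to $f(T_j)$
on $[T_j,T_{j+1})$ is within $\eta/4$ of $f$, and its jumps have size at most $2$. Hence
$V^{\eta/2}(f)\le2\nu$. Doob's inequality gives $\PP[T_1\le hn]\le Ch/\eta^2$ for $h\le1$, with
a numerical $C\ge1$, and this bound is trivial for $h>1$. Therefore
$\EE e^{-uT_1/n}\le C/(u\eta^2)$ for all $u>0$. As the $T_{j+1}-T_j$ are i.i.d.,
\[
\PP[\nu\ge j]\le e^{2u}\big(C/(u\eta^2)\big)^j .
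\]
Since $u$ is arbitrary, the claim follows.

We now compare the two models. Each $\pi_l$ splits $(0,N]$ into at most $2k$ intervals, each
lying in one cell, and the intervals in a given cell are disjoint. Hence
\[
|\cL_m(S)-L_m|\le2\eta mk+\sum_cD_c .
\]
The weights $Y'_v$ are the jumps of $S-W$. So for every set $\Sigma$ of sites,
\begin{equation}\label{sites}
\sum_{v\in\Sigma}|Y'_v|\le\eta|\Sigma|+\sum_{c:\,c\cap\Sigma\ne\emptyset}D_c .
\end{equation}
Next, $\cL_m(S)$ is the largest $Y'$-weight of a set $\{(i,\pi_l(i)):i\le N,\ l\le m\}$. Such a
set has $mN$ sites and lies in an $m$-crossing, by Lemma \ref{cover}. Conversely, every
$m$-crossing contains such a set: keep the lowest site of each path in each column. In both
cases the two sets differ by at most $mk$ sites. With \eqref{sites}, we get
\[
|G_m(Y')-L_m|\le3\eta mk+2\sum_cD_c .
\]
When $m=1$, the cells involved in each comparison lie on one path $\Gamma$, so $\sum_cD_c$ may
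be replaced by $\max_\Gamma\sum_{c\in\Gamma}D_c$. In that case the argument applies equally to
$G$, and to the models restricted to consecutive rows. We conclude by \eqref{negl}, with
$\eta\le\delta/5$.
\end{proof}

From now on the marks and the marked weights are independent of the pair $(Y',W)$. By Lemma
\ref{levy}(b) and \eqref{BGUE}, $\mu(Y')$ is exponentially equivalent at speed $k^2$ to the
empirical measure of the GUE. Hence, by \cite[Theorem 4.2.13]{DZ},
\begin{equation}\label{LDP'}
\mu(Y')\text{ satisfies the LDP with speed }k^2\text{ and rate function }I .
\end{equation}
Likewise, \eqref{J} and the continuity of $J_{GUE}$ give, for all $\varepsilon>0$,
\begin{equation}\label{J'}
\frac1k\log\PP\big[G(Y')\ge2k(1+\varepsilon)\big]\to-J_{GUE}(\varepsilon).
\end{equation}

\section{Proof of Theorems \ref{th1} and \ref{th2}}\label{s4}

It remains to find the cost of moving $\mu_k$ with the marked weights. We show that it is at
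least of order $\Lambda_kk^2$, and exactly of that order when $\Lambda_k$ is bounded. As for
Wigner matrices in \cite{BC}, the largest weights are handled by their number and the
intermediate ones by their size.

\begin{lemma}\label{mgf}
Let $\xi$ be $Y$ or $|Y|$, and let $t>0$, $b\ge1$. If $n\,\PP[\xi>a]\le e^{-8ta}$ for
$1\le a\le b$, then
\[
n\,\EE\big[e^{t\xi}-1;\ 1<\xi\le b\big]\le7t\rho^{3/4}.
\]
\end{lemma}

\begin{proof}
On $\{2^j<\xi\le2^{j+1}\}$ we have $e^{t\xi}-1\le t2^{j+1}e^{t2^{j+1}}$. For $1\le2^j\le b$,
the hypothesis and \eqref{cheb} give $n\,\PP[\xi>2^j]\le(\rho4^{-j})^{3/4}e^{-t2^{j+1}}$. It
remains to note that $2\sum_{j\ge0}2^{-j/2}<7$.
\end{proof}

\begin{proposition}\label{upper}
For $0<\delta<1$ and all large $k$,
$\PP[d(\mu(Y),\mu(Y'))>2\delta]\le2\exp(-\delta^2\Lambda_kk^2/32)$.
\end{proposition}

\begin{proof}
If $\Lambda_k=\infty$ there are no marks, so assume $\Lambda_k<\infty$. Let $R$ be the number
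of sites with $|Y_v|>k$, and let $Z=\sum_v|Y_v|\one_{\{1<|Y_v|\le k\}}$. Pass from $Y$ to $Y'$
by changing first these $R$ sites and then the other marked sites. The second step changes each
$G_m$ by at most $2Z$. By Lemma \ref{levy}, the distance is at most $2\delta$ unless
$R>\delta k$ or $2Z>\delta^2k^2$.

Let $p=\PP[|Y|>k]$ and $r=\lceil\delta k\rceil$. Since
$np\le\min(\rho k^{-2},e^{-\Lambda_kk})$, we have $Nkp\le k\sqrt\rho\,e^{-\Lambda_kk/2}$. Thus,
for large $k$,
\[
\PP[R\ge r]\le(eNkp/r)^r\le\big(e\sqrt\rho/\delta\big)^re^{-\Lambda_kkr/2}
\le e^{-\delta\Lambda_kk^2/2}.
\]
Lemma \ref{mgf} with $t=\Lambda_k/8$ and $b=k$ gives
$\EE e^{tZ}\le\exp(7t\rho^{3/4}k^2)$. Hence $\PP[2Z>\delta^2k^2]\le e^{-t\delta^2k^2/4}$ for
large $k$.
\end{proof}

For the opposite bound, scattered large weights are of no use: by Lemma \ref{rank} a few of
them do nothing, and many of them might all be collected by a few paths. We arrange them in
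walls to which Lemma \ref{wall} applies. For $x\ge1$ and $0<\theta<1$, consider the closed set
\[
F_{x,\theta}=\big\{\mu:\ \mu([x,\infty))\ge\theta\ \text{ or }\
\mu((-\infty,-x])\ge\theta\big\}.
\]

\begin{proposition}\label{lower}
Fix $A<\infty$, $x\ge1$ and $0<\theta<1$, and let $K=40/(1-\theta)$. For all large $k$ such
that $\Lambda_k\le A$,
\[
\PP[\mu_k\in F_{x,\theta}]\ge\exp(-7Kx\Lambda_kk^2).
\]
\end{proposition}

\begin{proof}
Limits are taken along the $k$ with $\Lambda_k\le A$. Choose $a\in[1,k]$ with
$n\,\PP[|Y|>a]\ge e^{-2\Lambda_ka}$. By \eqref{cheb}, $\Lambda_ka\to\infty$, and so
$a\to\infty$. Choose the sign for which $p=\PP[\pm Y>a]$ is larger, and call a site \emph{big}
if $\pm Y_v>a$. Since $np\to0$, a given cell contains a big site with probability at least
$np/4\ge e^{-3\Lambda_ka}$.

Let $r=\lceil Kxk/a\rceil$. Then $r=o(k)$ and $Kxk\le ra\le2Kxk$. Index the cells by their
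block $i$ and row $j$. For $1\le l\le r$, the $l$-th \emph{wall} is the set of cells with
$i+j=k+2-l$ if the sign is $+$, and with $i-j=l-1$ if the sign is $-$. The walls are disjoint,
and each has between $k-r$ and $k$ cells. Let $E$ be the event that every cell of every wall
contains a big site. Then
\[
\PP[E]\ge e^{-3\Lambda_kark}\ge e^{-6Kx\Lambda_kk^2}.
\]

Let $Y^\circ$ equal $Y'$ at the big sites and $Y$ elsewhere. Given the set of big sites, the
pair $(Y',W)$ keeps its law, and by \eqref{cheb}
\begin{equation}\label{circ}
\EE\big[\,|Y_v^\circ-Y'_v|\ \big|\ \text{big sites}\big]\le4\rho/n .
\end{equation}
So $\sum_v|Y^\circ_v-Y'_v|$ has conditional mean at most $4\rho k^2$. By \eqref{BGUE},
$\max_m|L_m|\le3k^2$ with probability tending to one. In view of Proposition \ref{coupling},
the event
\begin{equation}\label{bdd}
\max_m|G_m(Y^\circ)|\le4k^2
\end{equation}
has conditional probability at least $1/2$ given $E$. As $\Lambda_kk^2\to\infty$, it suffices
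to show that $E$ and \eqref{bdd} imply $\mu_k\in F_{x,\theta}$. Pick one big site in each cell
of each wall, and note that $\pm(Y_v-Y_v^\circ)\ge a-1\ge a/2$ at every big site.

Suppose the sign is $+$, and let $m=\lfloor\theta k\rfloor$. The only $k$-crossing is the whole
rectangle, so $G_k-G_m$ is the least weight of the complement of an $m$-crossing. By Lemma
\ref{wall}, such a complement contains at least $k-r-m\ge(1-\theta)k/2$ of the picked sites of
each wall. Therefore
\[
(k-m)\lambda_{m+1}(Y)\ge G_k(Y)-G_m(Y)\ge-8k^2+\frac{(1-\theta)k\,ra}4
\ge(10x-8)k^2\ge2xk^2 .
\]
So at least $m+1\ge\theta k$ of the points $\lambda_l(Y)/(2k)$ lie in $[x,\infty)$.

Suppose the sign is $-$, and let $m=\lceil(1-\theta)k\rceil$. By Lemma \ref{wall}, an
$m$-crossing contains at least $m-r\ge(1-\theta)k/2$ of the picked sites of each wall.
Therefore
\[
m\lambda_m(Y)\le G_m(Y)\le(4-10x)k^2\le-2xk^2 .
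\]
So at least $k-m+1\ge\theta k$ of the points lie in $(-\infty,-x]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The event that there is no mark is independent of $Y'$ and has probability
$(1-q)^{Nk}\ge e^{-2\rho k^2}$. On this event $\mu_k=\mu(Y')$, so \eqref{LDP'} gives the lower
bound for open sets. If $\Lambda_k\to\infty$, Proposition \ref{upper} shows that $\mu_k$ and
$\mu(Y')$ are exponentially equivalent at speed $k^2$, and the full LDP follows.

Conversely, suppose that $\Lambda_k\le A$ for infinitely many $k$. By Proposition \ref{lower},
\[
\limsup_{k\to\infty}\frac1{k^2}\log\PP[\mu_k\in F_{x,1/2}]\ge-560Ax .
\]
The inequality $\log|y-z|\le1+(y^2+z^2)/2$ gives $I(\mu)\ge\int y^2d\mu-3$, so that
$I\ge x^2/2-3$ on $F_{x,1/2}$. The upper bound for closed sets thus fails when $x$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Since $I$ is a good rate function vanishing only at $\sigma$, \eqref{LDP'} and Proposition
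\ref{upper} give, for some $c_\delta>0$ and all large $k$,
\[
\PP[d(\mu_k,\sigma)\ge\delta]\le e^{-c_\delta k^2}+2e^{-c_\delta\Lambda_kk^2}.
\]
We saw after \eqref{cheb} that $k\Lambda_k\to\infty$. This proves the first inequality of the
theorem and, by the Borel--Cantelli lemma, the almost sure convergence.

For the second inequality, note that $d(\mu,\sigma)\ge\delta$ on $F_{2,\delta}$. When
$\Lambda_k\le1$, apply Proposition \ref{lower} with $A=1$, $x=2$ and $\theta=\delta$. When
$\Lambda_k>1$, apply the lower bound of Theorem \ref{th1} to the open set
$\{d(\cdot,\sigma)>\delta\}$. It contains the translate of $\sigma$ by $3$, at which $I=18$.
\end{proof}

\section{The right tail of the last-passage time}\label{s5}

\begin{proof}[Proof of Theorem \ref{th3}]
A path achieving $G(Y')$ has at most $2N$ sites. Given $Y'$, it is free of marks with
probability at least $(1-q)^{2N}\ge e^{-4\rho k}$, and then $G(Y)\ge G(Y')$. With \eqref{J'},
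this gives the lower bound on the probability under \eqref{H} alone.

For the upper bound, note that $Y_v\le Y'_v$ at marked sites of negative weight. Hence, for any
$b\ge1$,
\begin{equation}\label{split}
G(Y)\le G(Y')+2\max_\Gamma\sum_{c\in\Gamma}Z_c+(1+1/b)H,
\end{equation}
where
\[
Z_c=\sum_{v\in c}Y_v\one_{\{1<Y_v\le b\}},\qquad H=\sum_vY_v\one_{\{Y_v>b\}}.
\]
Assume $\Lambda^+_k\to\infty$ and take $b=k$. For each fixed $t$ and large $k$, Lemma \ref{mgf}
gives $\EE e^{tZ_c}\le\exp(14t\rho^{3/4})$, so $(Z_c)$ is negligible. Moreover
$\PP[H\ne0]\le k^2e^{-\Lambda_k^+k}$. The upper bound now follows from \eqref{negl},
\eqref{J'} and the continuity of $J_{GUE}$.

Conversely, suppose that $\Lambda_k^+\le A$ along a subsequence, with $A>0$. Choose
$a\in[1,k]$ with $n\,\PP[Y>a]\ge e^{-2Aa}$, and call a site big if $Y_v>a$. As in Proposition
\ref{lower}, $a\to\infty$ and a cell contains a big site with probability at least $e^{-3Aa}$.
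Let $x=1+\varepsilon$ and $r=\lceil8xk/a\rceil$, so that $r=o(k)$ and $ra\le9xk$. With
probability at least $e^{-27Axk}$, each of the first $r$ cells of the first row contains a big
site.

Condition on this event, and consider the path that follows the first row and then the last
column. Its $Y'$-weight has mean $o(k)$ and variance $O(k)$. With $Y^\circ$ as before,
\eqref{circ} shows that its $Y^\circ$-weight is at least $-k$ with conditional probability at
least $1/2$. In that case $G(Y)\ge ra/2-k\ge2xk$. Therefore
\[
\limsup_{k\to\infty}\frac1k\log\PP\big[G(Y)\ge2k(1+\varepsilon)\big]\ge-27A(1+\varepsilon).
\]
Since $J_{GUE}(\varepsilon)\ge2\varepsilon^2$, the GUE limit fails for large $\varepsilon$.
\end{proof}

\section{Weibull weights outside the GUE range}\label{s6}

\begin{proof}[Proof of Theorem \ref{th4}]
Fix $0<s<\varepsilon$. Require that $G(Y')\ge2k(1+\varepsilon-s)$, that the site $(1,1)$ is
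marked with weight above $2sk+1$, and that a path achieving $G(Y')$ carries no other mark. Then
$G(Y)\ge2k(1+\varepsilon)$. By independence, this event has probability
\[
\exp\big(-k\,[J_{GUE}(\varepsilon-s)+\kappa(2s)^\gamma+o(1)]\big).
\]
By continuity in $s$, this proves the lower bound.

For the upper bound, use \eqref{split} with $b=\sqrt k$. The hypothesis on $k$ reads
$n^{\gamma/2}\sim\kappa k^{1-\gamma}$. Hence, uniformly in $1\le a\le b$,
\[
\frac1a\log\frac1{n\,\PP[Y>a]}\ge\tfrac12n^{\gamma/2}b^{\gamma-1}\to\infty ,
\]
and $(Z_c)$ is negligible by Lemma \ref{mgf}. Next,
$(\sqrt nH)^\gamma\le\sum_vX_v^\gamma\one_{\{X_v>\sqrt N\}}$. For $0<\beta<1$ this gives
\[
\EE\exp\big(\beta(\sqrt nH)^\gamma\big)\le
\exp\big(Nk\,\EE[e^{\beta X^\gamma};X>\sqrt N]\big)\to1 .
\]
Thus $\limsup k^{-1}\log\PP[H\ge2sk]\le-\kappa(2s)^\gamma$ for all $s\ge0$.

Fix a small $\eta>0$. Outside an event whose probability is superexponentially small at speed
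$k$, the inequality $G(Y)\ge2k(1+\varepsilon)$ implies, for large $k$, that
\[
H\ge2sk\quad\text{and}\quad G(Y')\ge2k(1+\varepsilon-s-2\eta)
\]
for some $s\in\eta\mathbb{Z}\cap[0,\varepsilon]$, or else that $H\ge2\varepsilon k$. The
variables $H$ and $G(Y')$ are independent. We apply \eqref{J'} to these finitely many events,
bounding the second probability by $1$ when $\varepsilon-s-2\eta\le0$, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{free}]
Let $\mathsf s$ and $\mathsf b$ be free self-adjoint variables with laws $\sigma$ and $\nu$,
and suppose that $-1\le\mathsf s+\mathsf b\le1$. Then $\mathsf b$ is bounded. Taking the
conditional expectation given $\mathsf s$ yields $\mathsf s+\int y\,d\nu\le1$. So $\nu$, and
with it $\sigma\boxplus\nu$, has mean at most $0$. This proves the first claim.

For the second, we put large weights where the best single path gains nothing from them. Let
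$h=\lfloor k/16\rfloor$ and $v_i=(i,k+1-i)$ for $1\le i\le h$. Let $E$ be the event that
$k/2<Y_{v_i}\le k$ for all $i\le h$. For large $k$, $\PP[E]\ge\exp(-h(Nk)^{\gamma/2})$. It is
therefore enough to show that $d(\mu_k,\mathcal K)\to0$ in probability given $E$. The symbols
$o(\cdot)$ below refer to this conditional probability, under which $(Y',W)$ keeps its law.

Let $Y^*$ equal $Y$ at the sites $v_i$ and $Y'$ elsewhere. By \eqref{cheb},
$\sum_v|Y_v-Y_v^*|=o(k^2)$, so $d(\mu_k,\mu(Y^*))=o(1)$ by Lemma \ref{levy}(b).

A $1$-crossing that avoids the $v_i$ has $Y^*$-weight at most $G_1(Y')=2k+o(k)$. Any other
$1$-crossing contains exactly one $v_i$, preceded by at most $k$ sites. Replace this initial
part by the horizontal segment leading to $v_i$. By \eqref{sites} and \eqref{negl}, the
$Y'$-weight changes by $o(k)$, uniformly in the path. The new path lies in the top $h$ rows. By
Proposition \ref{coupling} and \eqref{BGUE} applied to these rows, its $Y'$-weight is at most
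$2\sqrt{hk}+o(k)\le k/2+o(k)$. The original path thus has $Y^*$-weight at most $3k/2+o(k)$.
Altogether,
\[
\lambda_1(Y^*)\le2k+o(k).
\]

Now fix $0<\theta<1$ and let $m=\lfloor\theta k\rfloor$. The least weight of the complement of
an $m$-crossing is nondecreasing in the weights, and $Y^*\ge Y'$. Hence
\[
(k-m)\lambda_{m+1}(Y^*)\ge G_k(Y')-G_m(Y')=L_k-L_m+o(k^2)\ge-(k-m)\big(2k+o(k)\big).
\]
As $\theta$ is arbitrary, projecting the atoms of $\mu(Y^*)$ onto $[-1,1]$ moves this measure
by $o(1)$. By the bound on $\lambda_1(Y^*)$, the projection lowers the mean by at most $o(1)$.
Finally, the mean of $\mu(Y^*)$ is
\[
\frac{G_k(Y^*)}{2k^2}\ge\frac{hk/2}{2k^2}-o(1)=\frac1{64}-o(1).
\]
The projected measure therefore belongs to $\mathcal K$ with conditional probability tending to
one.
\end{proof}

\end{document}
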